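# The Trade-off Between Experiments and Independence Tests in Nonparametric Causal Structure Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Without sparsity or parametric assumptions, learning the Markov equivalence class of a causal DAG on $p$ variables takes exponentially many conditional independence (CI) tests. We determine how fast this cost falls when experiments are allowed. If the experiments are chosen deterministically, $k$ of them reduce it to $2^{p/2^k}$, up to a polynomial factor, and no further. If the targets are chosen by coin flips, a single experiment reduces it to $O(p^2\log^2p)$ on every DAG, with probability 0.99. The output is always correct, and the bound is optimal, including the logarithms. Two experiments give $\Theta(p^2)$ tests. One experiment on a fraction $\rho\le 1/2$ of the variables gives $p^{1+1/\log_2(1/(1-\rho))}$ tests up to logarithmic factors, which is again optimal. We also show that one soft intervention with coin-flip targets gives $p^{\Theta(\log p)}$ tests, and that two latent variables restore the exponential cost.

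## 1 Introduction

Constraint-based methods recover causal structure from conditional independence relations, with no model for the causal mechanisms. Their main cost is the number of CI tests. The PC algorithm (Spirtes et al., 2000) uses $p^{O(\Delta)}$ tests on a directed acyclic graph (DAG) with $p$ vertices and maximum degree $\Delta$. The MARVEL algorithm of Mokhtarian et al. (2021) uses $O(p^2+p\Delta_{\rm in}^22^{\Delta_{\rm in}})$ tests, where $\Delta_{\rm in}$ is the maximum in-degree. Franquesa Monés et al. (2026) use $p^{O(s)}$ tests, where $s$ is the size of the largest undirected clique of the essential graph. None of these bounds is polynomial on all DAGs. This is unavoidable, since Mokhtarian et al. also proved a lower bound of $\Omega(p^2+p\Delta_{\rm in}2^{\Delta_{\rm in}})$.

Experiments are usually studied as a way of orienting edges. About $\log_2p$ experiments identify the DAG (Eberhardt et al., 2005), and an adaptive randomized strategy needs only $O(\log\log p)$ (Hu et al., 2014). These results do not count CI tests. Budgeted designs such as that of Ghassami et al. (2018) take the essential graph as input, so they assume that the exponential cost has been paid.

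The closest work to ours is by Shiragur et al. (2024). They show that $O(p^5+kp^3)$ tests suffice when the $k$ available experiments identify the entire DAG, which a fixed family of about $\log_2p$ experiments guarantees. The ancestral search of Kocaoglu et al. (2017) also leads to polynomially many tests with logarithmically many experiments.

We ask how many experiments are needed to remove the exponential cost itself. The answer is one, although one experiment is generally far from identifying the DAG. This paper contributes the following.

- We give a nonparametric method, RELAY, that always returns the essential graph (Theorem 1). After one experiment with coin-flip targets it uses $O(p^2\log^2p)$ tests on any DAG, with probability 0.99. After two it uses $O(p^2)$ tests in expectation (Theorem 2 and Corollary 1).
- We prove matching lower bounds. We also find the exact exponent when fewer variables can be manipulated, and the trade-off for deterministic designs (Theorem 3).
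- We examine the assumptions. The targets may be unknown (Proposition 2). The polynomial bound fails for soft interventions (Theorem 4) and under latent confounding (Theorem 5).

RELAY uses the experiment to divide the variables into ordered layers, so that each variable has $O(\log p)$ parents in its own layer. It then calls MARVEL in each layer. The form of MARVEL's bound is essential here: $2^{\Delta_{\rm in}}$ becomes polynomial, whereas $p^{\Delta_{\rm in}}$ would not.

Several ingredients have precedents. Hu et al. (2014) used the fact that a random experiment breaks a clique into short runs. Tian and Pearl (2001) ordered variables by their responses to interventions, and Chevalley et al. (2025) analyzed such orders for random single-variable interventions. Shiragur et al. (2024) built ordered partitions from sets closed under descendants. Our lower bounds develop the hidden-edge construction of Mokhtarian et al. (2021); see also Zhang et al. (2024). The main new tool is Lemma 2, which extracts closed sets of the *original* graph from an experiment that has deleted many of its edges.

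Section 2 fixes the model, Section 3 describes RELAY, and Section 4 analyzes its cost. Section 5 treats other settings. Proofs are collected in Appendix A.

## 2 Preliminaries and Problem Description

Let $\mathcal G$ be a DAG on a set $V$ of $p$ variables. We write $\mathrm{Pa}(v)$ and $\mathrm{Ch}(v)$ for the parents and children of $v$, and $\mathrm{De}(X)$ for the descendants of a vertex or set $X$. Every vertex is its own ancestor and descendant. The *family* of $v$ is $\mathrm{Pa}(v)\cup\{v\}$. We denote d-separation by $a\perp_{\mathcal G}b\mid S$.

Two DAGs have the same d-separations exactly when their skeletons and v-structures agree (Verma and Pearl, 1990). The *essential graph* represents such an equivalence class. It directs the edges on which all members agree and leaves the others undirected. We use four known facts.

**(F1)** If $\mathrm{Pa}(v)\subseteq S$, $x\notin S$, and $S\cup\{x\}$ contains no descendant of $v$, then $v\perp_{\mathcal G}x\mid S$.

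**(F2)** Let $Z$ be the set of ancestors of $\{a,b\}\cup S$. Its *moral graph* makes the family of each vertex of $Z$ a clique. Then $a\perp_{\mathcal G}b\mid S$ if and only if $S$ separates $a$ from $b$ in this graph. See Lauritzen (1996) for (F1) and (F2).

**(F3)** The essential graph can be computed in polynomial time from the skeleton and one separating set for each non-adjacent pair (Spirtes et al., 2000; Meek, 1995).

**(F4)** Given a d-separation oracle for a DAG with $n$ vertices and unknown maximum in-degree $d$, MARVEL returns its essential graph with $O(n^2+nd^22^d)$ tests (Mokhtarian et al., 2021). It runs in time $2^dn^{O(1)}$.

### 2.1 Experiments

An *experiment* with target set $I\subseteq V$ randomizes the variables of $I$ independently. Its graph $\mathcal G_I$ is obtained by deleting all edges into $I$. Observation corresponds to $I=\varnothing$. This is the model of Eberhardt et al. (2005).

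We assume causal sufficiency, the Markov property and faithfulness, and we work with exact tests. A *test* therefore asks whether $a\perp_{\mathcal G_I}b\mid S$, where $I$ is empty or is an experiment already performed. The task is to find the essential graph of $\mathcal G$ with few tests.

A *design* is a list of experiments $I_1,\dots,I_k$. The *color* of $v$ is $\{j:v\in I_j\}$. An experiment *cuts* an edge if it targets exactly one endpoint. Thus some experiment cuts an edge exactly when its endpoints have different colors. The graph is fixed before any random choice is made, and our upper bounds assume no distribution over graphs.

## 3 RELAY Method

Our method, *Randomized Experiment-based Layering (RELAY)*, first divides the variables into layers and then learns the graph with their help. Subsections 3.1 and 3.2 describe the first phase, and Subsection 3.3 the second.

### 3.1 Layerings

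**Definition 1 (Layering).** A *layering* of $\mathcal G$ is an ordered partition of $V$ in which no edge goes from a later part to an earlier one. A set $D\subseteq V$ is *closed* if $\mathrm{De}(D)=D$.

**Lemma 1.** *Let $\mathcal D$ be a collection of closed sets, and let $\sigma(v)=\{D\in\mathcal D:v\in D\}$. Group the vertices by $\sigma(v)$ and sort the groups by increasing $|\sigma(v)|$, breaking ties arbitrarily. The result is a layering.*

### 3.2 Obtaining a layering from experiments

Fix an experiment $I$. Let $\lambda(v)$ be the set of targets that are ancestors of $v$ in $\mathcal G_I$. Targets have no parents in $\mathcal G_I$. Hence $\lambda(i)=\{i\}$ for $i\in I$, and for $u\notin I$,
$$\lambda(u)=\{i\in I: i\not\perp_{\mathcal G_I}u\mid\varnothing\}.$$
These unconditional tests are the only use that RELAY makes of experimental data.

The sets $\lambda(v)$ give a layering of $\mathcal G_I$, but they say nothing about the deleted edges. To account for those, we return to the observational data. For $u\notin I$, define
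$$C(u)=\{w\notin I:\lambda(w)=\lambda(u)\},\qquad W(u)=\{w\in V:\lambda(w)\subseteq\lambda(u)\},$$
$$R(u)=\{x\notin W(u):\ x\not\perp_{\mathcal G}u\mid W(u)\setminus\{u\}\}.$$

**Lemma 2.** *For every $u\notin I$,*
$$R(u)=\mathrm{De}\big(\mathrm{Ch}(u)\setminus C(u)\big),$$
*where children and descendants are taken in $\mathcal G$.*

Consequently,
$$\mathrm{De}(C(u))=C(u)\cup\bigcup_{w\in C(u)}R(w).$$
Let $\mathcal D_I$ consist of the closed sets $R(u)$ and $\mathrm{De}(C(u))$ for all $u\notin I$. Computing $\mathcal D_I$ takes at most $(p-|I|)(|I|+p)\le p^2$ tests.

To measure the quality of the resulting layering, fix a topological order of $\mathcal G$ that does not depend on the design. It is used only in the analysis.

**Definition 2 (Run length).** The *run length* $r_v$ is the largest $t\le|\mathrm{Pa}(v)|$ such that the last $t$ parents of $v$ all have the color of $v$. We put $\bar r=\max_vr_v$.

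**Proposition 1.** *If $I$ cuts the edge $y\to v$, then some $D\in\mathcal D_I$ satisfies*
$$v\in D\subseteq\mathrm{De}(y)\setminus\{y\}.\tag{1}$$
*In the layering obtained from $\mathcal D_{I_1}\cup\dots\cup\mathcal D_{I_k}$, every cut edge joins different layers, and each vertex $v$ has at most $r_v$ parents in its own layer.*

**Remark 1.** If $I=\{i\}$, the two closed sets $\mathrm{De}(i)$ and $\mathrm{De}(i)\setminus\{i\}$ already provide (1). They can replace $\mathcal D_I$, and cost only $p-1$ tests.

### 3.3 Learning a layered graph

Let $L$ be a layer and $A$ the union of the earlier layers.

**Lemma 3.** *For distinct $a,b\in L$ and $S\subseteq L\setminus\{a,b\}$,*
$$a\perp_{\mathcal G}b\mid A\cup S\iff a\perp_{\mathcal G[L]}b\mid S.$$

MARVEL can therefore learn the essential graph $\mathcal E_L$ of the induced subgraph $\mathcal G[L]$. It remains to find the edges between layers. We do so by listing possible parent sets, as in the IDA method of Maathuis et al. (2009).

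A *candidate* for $v\in L$ is the union of the directed parents of $v$ in $\mathcal E_L$ with a possibly empty set of pairwise adjacent undirected neighbors of $v$. For each candidate $Q$ and each $x\in(A\cup L)\setminus(Q\cup\{v\})$, we test
$$v\perp_{\mathcal G}x\mid(A\cup Q)\setminus\{x\}.\tag{2}$$

**Lemma 4.** *Over all layers, the tests (2) find a separating set for every non-adjacent pair of $\mathcal G$. If each $v$ has $d_v$ parents in its own layer, there are at most $p\sum_v(d_v+1)2^{d_v}$ such tests.*

### 3.4 Algorithm

**Algorithm 1: RELAY**

1. Perform the experiments $I_1,\dots,I_k$ and compute $\mathcal D_{I_1},\dots,\mathcal D_{I_k}$.
2. Form the layering of Lemma 1 from their union.
3. For each layer $L$, run MARVEL with the oracle of Lemma 3 to obtain $\mathcal E_L$.
4. Perform the tests (2). Declare two vertices adjacent if none of these tests separates them.
5. Return the essential graph given by (F3), together with the layering.

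**Theorem 1 (Correctness and cost of RELAY).** *For every DAG and every design with $k\ge1$, RELAY returns the essential graph, and its layering orients every cut edge. It performs*
$$O\Big(kp^2+p\,\bar r^{\,2}2^{\bar r}+p\sum_{v\in V}(r_v+1)2^{r_v}\Big)\tag{3}$$
*tests and runs in time $2^{\bar r}(pk)^{O(1)}$.*

The skeleton, the v-structures and the directions of the cut edges determine the interventional Markov equivalence class (Hauser and Bühlmann, 2012). RELAY thus recovers this finer class as well.

## 4 Complexity Analysis

Call a random design *$\mu$-spread* if, for every $t$, any $t+1$ distinct variables share a color with probability at most $\mu^t$. This holds when the colors are independent and identically distributed, each with probability at most $\mu$. It also holds when color classes of prescribed sizes at most $\mu p$ are assigned uniformly at random. Put
$$\gamma=\frac1{\log_2(1/\mu)}.$$

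**Theorem 2.** *Run RELAY on any DAG with a $\mu$-spread design of $k$ experiments.*

*(a) If $1/2\le\mu<1$ and $0<\delta<1$, then with probability at least $1-\delta$ the number of tests is*
$$O\big(kp^2+\gamma^2\,p\,(2p/\delta)^{\gamma}\log^2(2p/\delta)\big).$$

*(b) For fixed $\mu<1/2$, the expected number of tests is $O(kp^2)$.*

**Corollary 1.** *Fix $\delta\in(0,1)$ and $\rho\in(0,1/2]$. On every DAG, RELAY achieves the following bounds.*

*(a) With one experiment whose targets are chosen by fair coins: $O(p^2\log^2p)$ tests and polynomial time, with probability at least $1-\delta$.*

*(b) With one experiment on $\lfloor\rho p\rfloor$ random variables: $O\big(p^{1+1/\log_2(1/(1-\rho))}\log^2p\big)$ tests, with probability at least $1-\delta$.*

*(c) With a suitable deterministic design of $k\le p$ experiments: $O(p^32^{p/2^k})$ tests.*

*(d) With two independent coin-flip experiments: $O(p^2)$ tests in expectation.*

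For example, one experiment on 30% of the variables gives $O(p^{2.95})$ tests. By Remark 1, the bound in (a) also holds if the chosen variables are manipulated one at a time.

Each part of Corollary 1 has a matching lower bound. A *batch algorithm* may make observational tests, then chooses all its experiments, and then makes further tests. Every algorithm with one experiment is of this kind. The lower bounds allow arbitrary conditioning sets in all experiments.

**Theorem 3.** *Consider algorithms for finding the essential graph of an arbitrary DAG on $p$ vertices.*

*(a) For every always-correct randomized algorithm with one experiment, there is a DAG on which it makes $\Omega(p^2\log^2p)$ tests with probability $1-o(1)$.*

*(b) Fix $\mu\in[1/2,1)$. Suppose that the design of a batch algorithm always has a color class of size at least $\mu p$. If the algorithm succeeds on every DAG with probability at least $2/3$, it needs $\Omega(p^{1+\gamma}/\log^{3\gamma}p)$ tests. With $\mu=1-\rho$, this covers all batches that manipulate at most $\rho p$ distinct variables.*

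*(c) A deterministic algorithm with $k$ adaptively chosen experiments needs at least $2^{(p-1)/2^k-2}$ tests, provided that $(p-1)/2^k\ge3$.*

*(d) With any number of adaptive experiments, success probability $2/3$ requires $\Omega(p^2)$ tests.*

Table 1 summarizes the bounds. For polynomially many tests, a deterministic algorithm needs $\log_2p-\log_2\log_2p-O(1)$ experiments. A randomized algorithm needs one.

**Table 1.** Worst-case number of tests over all DAGs. The randomized rows refer to always-correct algorithms that meet the bound with probability at least $2/3$. The notation $\tilde\Theta$ hides powers of $\log p$.

| Experiments | Number of tests |
|---|---|
| None (Mokhtarian et al., 2021) | $2^{\Theta(p)}$ |
| About $\log_2p$ (Shiragur et al., 2024) | $O(p^5)$ |
| $k$, deterministic | $2^{p/2^k}$, up to a polynomial factor |
| One, randomized, at most $\rho p$ targets | $\tilde\Theta\big(p^{1+1/\log_2(1/(1-\rho))}\big)$ |
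| One, randomized | $\Theta(p^2\log^2p)$ |
| Two or more, randomized | $\Theta(p^2)$ |

## 5 Other Experimental Settings

### 5.1 Unknown targets

An *invariance test* asks whether the conditional distribution of $v$ given $S$ is the same in the experiment as under observation. Assume that both distributions have positive densities with respect to a common product measure. Assume also that the distribution of each target changes, both marginally and given any one other variable. This is a special case of the direct faithfulness condition of Squires et al. (2020).

**Proposition 2.** *Under these assumptions, the targets of an experiment can be found with $O(p^2)$ unconditional independence tests and $O(p^2)$ invariance tests. Hence Theorem 2 and Corollary 1 hold with unknown targets.*

### 5.2 Soft interventions

A soft intervention changes the mechanisms of its targets but keeps their parents. Following Mooij et al. (2020), we represent it by the DAG $\mathcal G^+$ obtained by adding a regime indicator $e$ with an edge to each target. Tests are now d-separation queries in $\mathcal G^+$, which include invariance tests.

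**Theorem 4.** *Let the targets of one soft intervention be chosen by fair coins. On every DAG, $p^{O(\log p)}$ tests find the essential graph with probability $1-o(1)$, even if the targets are unknown. Success probability $2/3$ on every DAG requires $p^{\Omega(\log p)}$ tests, even if the targets are known.*

### 5.3 Latent confounders

Suppose that the DAG also has latent variables, which can be neither tested nor manipulated. The task is to find the Markov equivalence class over the $p$ observed variables.

**Theorem 5.** *Suppose that a randomized batch algorithm uses $k$ experiments and at most $T$ tests. If it succeeds with probability at least $2/3$ on every DAG with two latent variables, then*
$$T+1\ge\tfrac1{10}\,2^{(p-1)/2^{k+2}}.$$

## 6 Conclusion

One randomized experiment removes the exponential cost of constraint-based structure learning on all DAGs, with no restriction on degrees or functional forms. We determined the remaining cost and its dependence on the size of the experiment and on randomization. Any design method that starts from the essential graph can therefore obtain that input in polynomial time, with probability 0.99, at the price of one additional experiment.

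Our results concern exact tests, and the observational conditioning sets may be large. We make no claim about finite-sample accuracy.

## Appendix A. Proofs

### A.1 Proofs of Section 3

**Proof of Lemma 1.** If $x\to y$, every closed set containing $x$ contains $y$, so $\sigma(x)\subseteq\sigma(y)$. Either the two vertices are in the same group, or $|\sigma(x)|<|\sigma(y)|$. ∎

**Proof of Lemma 2.** Write $C=C(u)$ and $W=W(u)$, so that $u\in C\subseteq W$. The sets $\lambda(\cdot)$ can only grow along edges of $\mathcal G_I$. We first establish two properties.

*(i) Every parent in $\mathcal G$ of a vertex of $C$ lies in $W$.* Vertices of $C$ are not targets, so the edges into them are present in $\mathcal G_I$.

*(ii) Every directed path of $\mathcal G$ from $C$ to $W$ lies entirely in $C$.* Let the path go from $c\in C$ to $w\in W$. Suppose that it contains a target, and let $i$ be the last one. Then $i\ne c$, and the segment from $i$ to $w$ is present in $\mathcal G_I$. Hence $i\in\lambda(w)\subseteq\lambda(c)$. This makes $i$ both an ancestor and a descendant of $c$, which is impossible.

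The path therefore avoids $I$ and is present in $\mathcal G_I$. Each vertex $z$ on it satisfies $\lambda(c)\subseteq\lambda(z)\subseteq\lambda(w)\subseteq\lambda(c)$, so $z\in C$. This proves (ii).

Now let $x$ be a descendant of some $w\in\mathrm{Ch}(u)\setminus C$. Take a directed path $u\to w\to\dots\to x$. By (ii), no vertex after $u$ lies in $W$. So $x\notin W$, and the path is active given $W\setminus\{u\}$. Thus $x\in R(u)$.

Conversely, let $x\in R(u)$, and take a path from $u$ to $x$ that is active given $W\setminus\{u\}$. Let $c$ be its last vertex in $C$, and let $w$ be the next vertex.

If $c\leftarrow w$, then $w\in W$ by (i). As $w\notin\{u,x\}$, it is a conditioned non-collider and blocks the path. Hence $c\to w$. If $c\ne u$, then $c$ blocks the path for the same reason. So $c=u$ and $w\in\mathrm{Ch}(u)\setminus C$.

If the path had a collider, the first one would be a descendant of $w$ and an ancestor of a vertex of $W$. This would give a directed path from $u$ to $W$ through $w\notin C$, contrary to (ii). The path is therefore directed, and $x\in\mathrm{De}(w)$. ∎

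**Proof of Proposition 1.** Suppose that $y\notin I$ and $v\in I$. Then $v\in\mathrm{Ch}(y)\setminus C(y)$, and $D=R(y)$ satisfies (1) by Lemma 2.

Suppose instead that $y\in I$ and $v\notin I$. Then $y\in\lambda(v)$, so every vertex of $C(v)$ is a proper descendant of $y$. Hence $D=\mathrm{De}(C(v))$ satisfies (1). In both cases $D$ puts $y$ and $v$ in different layers.

If all parents of $v$ have its color, the bound $r_v$ is immediate. Otherwise, let $y$ be its last parent of a different color. Some experiment cuts $y\to v$. The corresponding set $D$ contains $v$, but neither $y$ nor any vertex before $y$. Only the $r_v$ parents after $y$ can share a layer with $v$. ∎

**Proof of Lemma 3.** The set $A\cup L$ contains all its ancestors, so by (F2) we may discard the other vertices. A path from $a$ to $b$ that meets $A$ uses an edge from $A$ to $L$. The tail of this edge is a conditioned non-collider, so the path is blocked. No vertex of $L$ has a descendant in $A$. Hence a path inside $L$ is active given $A\cup S$ exactly when it is active in $\mathcal G[L]$ given $S$. ∎

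**Proof of Lemma 4.** For $v\in L$, the set $\mathrm{Pa}(v)\cap L$ is a candidate. Indeed, two non-adjacent parents form a v-structure, whose edges are directed in $\mathcal E_L$.

Take a topological order that respects the layering. Let $x$ and $v$ be non-adjacent, with $x$ earlier. For $Q=\mathrm{Pa}(v)\cap L$, the test (2) is performed and reports independence by (F1).

Each pair consisting of a vertex and one of its candidates is determined by a clique within a layer and a marked vertex of that clique. At most $2^{d_z}$ such cliques have last vertex $z$, and each has at most $d_z+1$ vertices. Every pair gives at most $p$ tests. ∎

**Proof of Theorem 1.** Step 2 produces a layering by Lemmas 1 and 2. Step 3 is correct by Lemma 3 and (F4). Adjacent vertices are never d-separated, so Lemma 4 and (F3) show that steps 4 and 5 are correct. Cut edges are oriented by Proposition 1.

Step 1 uses at most $kp^2$ tests. Proposition 1 gives $d_v\le r_v$. Thus step 3 uses $O(|L|^2+|L|\bar r^{\,2}2^{\bar r})$ tests in layer $L$, and Lemma 4 bounds step 4. Their sum is (3). Cliques can be listed in polynomial time per clique by adding one vertex at a time, which gives the running time. ∎

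### A.2 Proofs of Section 4

**Proof of Theorem 2.** The last $t$ parents of $v$ do not depend on the design. Therefore $\Pr[r_v\ge t]\le\mu^t$.

(a) Let $q=2p/\delta$ and $t=\lceil\gamma\log_2q\rceil$. Then $\mu^t\le1/q$, so $\bar r<t$ except with probability at most $\delta/2$. In that event $2^{\bar r}\le q^\gamma$.

Since $2\mu\ge1$, we have $(2\mu)^j\le q^{\gamma-1}$ for $j<t$. Hence
$$\mathbb E\Big[\sum_v(r_v+1)2^{r_v}\mathbf 1\{r_v<t\}\Big]\le p\sum_{j<t}(j+1)(2\mu)^j\le pt^2q^{\gamma-1}.$$
By Markov's inequality, the sum exceeds $t^2q^\gamma$ with probability at most $p/q=\delta/2$. Substituting into (3) proves (a).

(b) The expression (3) is $O\big(kp^2+p\sum_v(r_v+1)^22^{r_v}\big)$. Each summand has expectation at most $\sum_{j\ge0}(j+1)^2(2\mu)^j$, which is finite. ∎

**Proof of Corollary 1.** Parts (a) and (d) use $\mu=1/2$ and $\mu=1/4$. The time bound follows from Theorem 1 and $2^{\bar r}\le2p/\delta$. In (b), $\mu=1-\rho+O(1/p)$, and the error term changes $p^\gamma$ by a bounded factor. For (c), distribute the $2^k$ colors as evenly as possible. Then $\bar r\le\lceil p/2^k\rceil-1<p/2^k$, and we apply (3). ∎

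The lower bounds need two lemmas. When bounding the success probability of a randomized algorithm on a random instance, we fix its coins by averaging.

**Lemma 5.** *Let the input be uniform over $N$ instances with different correct outputs. Suppose that each available test has a default answer that is wrong for at most one instance. Then a deterministic algorithm with at most $T$ tests succeeds with probability at most $(T+1)/N$.*

*Proof.* Run the algorithm on the default answers. At most $T$ instances depart from this run. All others receive the same output, which is correct for at most one of them. ∎

Let $\mathcal F$ be a DAG with a topological order. A *block* is an interval $B$ of this order with two properties: each vertex of $B$ has all earlier vertices as parents, and each vertex after $B$ has all of $B$ as parents. An experiment $I$ *respects* $B$ if $B\subseteq I$ or $B\cap I=\varnothing$.

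Choose a vertex $x$ before $B$, a vertex $v\in B$, and a partition of $B\setminus\{v\}$ into nonempty sets $K,K'$. The *variant* $\mathcal F(x,v,K)$ is obtained by reordering $B$ as $K,v,K'$, redirecting its internal edges accordingly, and deleting $x\to v$. If $|B|=g\ge3$, the number of variants for each $x$ is
$$g(2^{g-1}-2)\ge g2^{g-2}.$$

**Lemma 6.** *Suppose that $I$ respects $B$.*

*(a) Reordering $B$ does not change the d-separations of $\mathcal F_I$.*

*(b) In experiment $I$, a test of $a$ and $b$ given $S$ can distinguish $\mathcal F$ from $\mathcal F(x,v,K)$ only if $\{a,b\}=\{x,v\}$ and $S\cap B=K$.*

*(c) The graph $\mathcal F$ and its variants at $B$ have pairwise different essential graphs.*

*Proof.* If $B\subseteq I$, the experiment deletes all affected edges, and (a) and (b) are immediate. Assume that $B\cap I=\varnothing$. In any ordering of $B$, each parent of a vertex of $B$ is adjacent to all other vertices of $B$. Hence no edge within $B$ belongs to a v-structure. Reordering preserves the skeleton and v-structures, proving (a).

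For (b), we may now assume that $B$ is already ordered as $K,v,K'$. Deleting $x\to v$ preserves ancestry, because $K\ne\varnothing$. Let $Z$ be the set of ancestors of $\{a,b\}\cup S$ in $\mathcal F_I$. We compare the two moral graphs in (F2).

If $v\notin Z$, they coincide. They also coincide if $Z$ meets $K'$, since the family of any vertex of $K'$ contains the original family of $v$.

In the remaining case $Z\cap B=K\cup\{v\}$. Every non-target after $B$ has a parent in $K'$, so it is not in $Z$. Any vertices of $Z$ after $B$ are therefore isolated targets. The rest of $Z$ forms a clique in the first moral graph. In the second it lacks only the edge between $x$ and $v$, because the family of the last vertex of $K$ contains every vertex before $v$. The answers can differ only if $\{a,b\}=\{x,v\}$ and $S$ contains the rest of this clique. Since $S\subseteq Z$, this gives $S\cap B=K$.

For (c), the parents of $v$ in $\mathcal F(x,v,K)$ separate $v$ from $x$ by (F1). This independence fails in $\mathcal F$. By (b) with $I=\varnothing$, it fails in every other variant. ∎

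**Proof of Theorem 3(a).** Fix the algorithm's coins, and let $\mathcal F$ be the complete DAG with a uniformly random order. All observational tests report dependence. Hence the experiment $I$ does not depend on the order. Fix a set $Y$ of size $\lceil p/2\rceil$ contained in $I$ or in its complement.

Consider the maximal runs of vertices of $Y$ within the last $\lfloor p/2\rfloor$ positions. Each run is a block respected by $I$. For each run of length $\ell\ge3$, consider all variants with $x$ in the first $\lceil p/2\rceil$ positions. The algorithm must distinguish every such variant from $\mathcal F$, since it is always correct. By Lemma 6, a test distinguishes at most one, even among different runs. The number of tests is therefore at least $(p/8)\sum\ell2^\ell$, summed over these runs.

Let $N_g$ count the intervals of length $g$ within the last $\lfloor p/2\rfloor$ positions that lie in $Y$. A run of length $\ell$ contains $\ell-g+1$ of them when $g\le\ell$, and
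$$\sum_{g=3}^{\ell}(\ell-g+1)g2^g\le\ell2^\ell\sum_{j\ge0}(j+1)2^{-j}=4\ell2^\ell.$$
Thus the number of tests is at least
$$\frac p{32}\sum_{g\ge3}g2^gN_g.\tag{4}$$

For $3\le g\le\frac14\log_2p$, we have
$$\mathbb EN_g\ge(\lfloor p/2\rfloor-g)(1/2-g/p)^g=(1/2-o(1))\,p2^{-g}=\Omega(p^{3/4}).$$
If a function of a uniform permutation of $p$ items changes by at most $c$ under a transposition, it falls $t$ below its mean with probability at most $\exp(-t^2/(2pc^2))$. This is the Azuma–Hoeffding inequality for permutations (see McDiarmid, 1998).

A transposition changes $N_g$ by at most $2g$. So, with probability $1-o(1)$, we have $N_g\ge\mathbb EN_g/2$ for all $g$ in this range. Then (4) is $\Omega(p^2\log^2p)$. Averaging over the coins and the order gives a fixed DAG with the stated property. ∎

**Proof of Theorem 3(b).** For large $p$, put
$$h=\Big\lfloor\frac p{\log_2p}\Big\rfloor,\qquad g=\Big\lfloor\gamma\log_2\frac p{\log_2^3p}\Big\rfloor,\qquad n=\lfloor h/g\rfloor.$$
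Start with a complete DAG in uniformly random order. After the first $h$ vertices, mark $n$ consecutive blocks of size $g$. At each block independently, pass to a uniformly random variant with $x$ among the first $h$ vertices. Modifying one block leaves the others as blocks.

The only non-adjacent pairs are the endpoints $x,v$ of deleted edges. Their separating set must contain the first $h$ vertices other than $x$. It must also avoid the last $h$ vertices, which are common children.

Thus an observational test of $a,b$ given $S$ reports independence only if $S\cup\{a,b\}$ contains the first $h$ vertices and avoids the last $h$. For a fixed test this has probability at most $1/\binom{2h}h\le2^{-h}$.

Let the algorithm be deterministic with at most $T$ tests. Modify it to treat every answer before its experiments as dependence. This changes its success probability by at most $T2^{-h}$. Its design is now fixed, and has a color class $Y$ with $|Y|\ge\mu p$.

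Reveal the vertex sets of the blocks one after another. At most $h$ vertices are revealed in total. Given the earlier blocks, each block lies in $Y$ with probability at least
$$(\mu-h/p)^g=\Omega(\mu^g)=\Omega(\log^3p/p).$$
Since $n=\Omega(p/\log^2p)$, some block lies in $Y$ with probability $1-o(1)$.

Condition on an initial order for which this happens, and on the variants at all blocks except the first one in $Y$. Every experiment respects that block. Its variant is uniform over
$$N\ge hg2^{g-2}=\Omega(p^{1+\gamma}/\log^{3\gamma}p)$$
possibilities. Lemmas 5 and 6 give
$$2/3\le T2^{-h}+o(1)+(T+1)/N,$$
so $T=\Omega(N)$. ∎

**Proof of Theorem 3(c).** An adversary maintains a complete DAG with first vertex $x$ and a final block $B$ whose internal order is undecided. Initially $B=V\setminus\{x\}$.

When experiment $I$ is requested, the adversary keeps the larger of $B\cap I$ and $B\setminus I$ as the new block. It places the other part immediately before this block, in a fixed order. All experiments performed so far respect the current block. By Lemma 6(a), the answers do not depend on its internal order, so they remain consistent.

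At the end, the adversary fixes that order. The interaction is then a true run on a complete DAG, with a respected block of size $g\ge(p-1)/2^k$. By Lemma 6, the algorithm needs a separate test for each of at least $g2^{g-2}$ variants. ∎

**Proof of Theorem 3(d).** We use the single-edge example of Mokhtarian et al. (2021). Place one edge on a uniformly random pair, directed according to a fixed order. In any experiment, a test can report dependence only if it concerns that pair. Apply Lemma 5 with $N=\binom p2$. ∎

### A.3 Proofs of Section 5

**Proof of Proposition 2.** Let $\mathrm{src}(v)$ be the set of parentless ancestors of $v$ in $\mathcal G_I$. Let $N(v)$ consist of $v$ and the variables marginally dependent on it in the experiment. Then $w\in N(v)$ exactly when $\mathrm{src}(v)$ meets $\mathrm{src}(w)$. It follows that
$$N(v)\subseteq N(w)\iff\mathrm{src}(v)\subseteq\mathrm{src}(w).$$
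Grouping the vertices with the same inclusion-minimal set $N(v)$ therefore gives the sets $L_s=\{v:\mathrm{src}(v)=\{s\}\}$, one for each parentless vertex $s$ of $\mathcal G_I$. Every target is such a vertex $s$.

The vertices of $L_s\setminus\{s\}$ are non-targets, and all their parents lie in $L_s$. In both regimes, their joint distribution given $s$ is the product of their unchanged mechanisms. If $s\notin I$, then $s$ has no parents in $\mathcal G$ either, and the whole distribution of $L_s$ is unchanged.

We claim that $v\in L_s$ is a target exactly when its marginal changes and, for every other $w\in L_s$, the distribution of $w$ given $v$ does not. A target $v=s$ satisfies both conditions. Conversely, the first condition forces $s\in I$. If $v\ne s$, the second then fails for $w=s$ by assumption. These checks use at most $\sum_s|L_s|^2\le p^2$ invariance tests. ∎

**Proof of Theorem 4.** *Upper bound.* Theorem 1 of Franquesa Monés et al. (2026) finds the essential graph $\mathcal E$ of $\mathcal G^+$ with $p^{O(s)}$ tests, where $s$ is the size of its largest undirected clique. Discarding $e$ gives the skeleton and v-structures of $\mathcal G$. It suffices to show that $s=O(\log p)$ with probability $1-o(1)$.

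Fix a topological order of $\mathcal G$. For $z\in V$, let $Y_z$ be the set of its parents in $\mathcal G$ that are joined to it by undirected edges of $\mathcal E$. Considering the last vertex of a clique gives $s\le2+\max_z|Y_z|$.

An essential graph has no partially directed cycle and no induced subgraph $w\to z-y$ (Andersson et al., 1997). Hence every other parent of $z$ is a parent of all of $Y_z$. So $Y_z$ consists of the last $|Y_z|$ parents of $z$.

The vertices of $Y_z$ are pairwise adjacent, since otherwise they would form a v-structure at $z$. The edges between them are undirected, since there is no partially directed cycle. Thus a non-target $y\in Y_z$ cannot precede a target $y'\in Y_z$, because $y\to y'\leftarrow e$ would be a v-structure.

If $|Y_z|\ge t$, the last $t$ parents of $z$ must therefore consist of targets followed by non-targets. This has probability at most $(t+1)2^{-t}$. Take $t=\lceil2\log_2p\rceil$ and sum over $z$.

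*Lower bound.* Take a complete DAG in uniformly random order $v_1,\dots,v_p$, and delete $v_m\to v_{m+1}$, where $m=\lfloor p/2\rfloor$. Let $g=\lfloor\frac12\log_2p\rfloor$. With probability $1-o(1)$, the first and last thirds of the order each contain $g$ consecutive targets, and the middle third contains at least $p/8$ targets and $p/8$ non-targets.

Take the first such run in each outer third, and let $M$ be the interval that starts and ends with these runs. Condition on $I$, on the positions of the targets, and on the order outside $M$. The $n\ge p/8$ targets in $M$ are uniformly arranged among their positions, as are the non-targets.

First consider a test between $e$ and a non-target $u\notin M$, given $S$. We show that its answer does not depend on the arrangement of $M$.

- Suppose that $u$ follows $M$. The family of the last vertex of $M$ consists of $e$ and all vertices up to the end of $M$. Thus the moral graph in (F2) is the same for all arrangements.
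- Suppose that $u$ precedes $M$. If $S$ contains a vertex in or after $M$, the first vertex of $M$ is an active collider between $e$ and $u$. Otherwise the ancestors of $\{e,u\}\cup S$ avoid $M$.

Give these tests their fixed answer as the default, and give all other tests the default of dependence. A default can fail only for the pair $v_m,v_{m+1}$, or for $e$ and a non-target in $M$.

In either case, a separating set $S$ must contain the targets that are common neighbors and non-colliders, and must avoid the common children. This forces $S\cap M\cap I$ to be an initial segment of the targets of $M$. (For a pair $e,u$, the only target that can be non-adjacent to $u$ is next to it in the order, and either choice for it gives an initial segment.)

The segment contains the first run and avoids the second, so its size lies between $g$ and $n-g$. For fixed $S$, this event has probability at most $1/\binom ng=p^{-\Omega(\log p)}$.

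An algorithm with at most $\frac14\binom{\lceil p/8\rceil}g$ tests therefore sees only default answers with probability at least $3/4$. Its output on those answers is fixed. That output names the deleted edge with probability $O(1/p)$, because $v_m$ is uniform over at least $p/8$ vertices. The success probability is at most $1/4+o(1)$. ∎

**Proof of Theorem 5.** Fix $a\in V$. Choose $b$ uniformly from $V\setminus\{a\}$, and choose a uniformly random subset $S^*$ of $Z=V\setminus\{a,b\}$. With latent variables $h_1,h_2$, take the edges
$$h_1\to z\ \ (z\in Z\cup\{a\}),\qquad h_2\to z\ \ (z\in(Z\setminus S^*)\cup\{b\}),\qquad z\to b\ \ (z\in S^*).$$
Every observed pair other than $a,b$ is adjacent or shares a latent parent. The paths between $a$ and $b$ are
$$a\leftarrow h_1\to z\to b\quad(z\in S^*),\qquad a\leftarrow h_1\to z\leftarrow h_2\to b\quad(z\in Z\setminus S^*).$$
Hence the only observational independence is $a\perp b\mid S^*$. Different sets $S^*$ require different outputs.

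A fixed observational test reports independence with probability at most $2^{2-p}$. As in Theorem 3(b), we may treat all answers before the experiments as dependence, at a cost of $T2^{2-p}$ in success probability. The design is then fixed.

Put $n=(p-1)/2^{k+2}$. The color classes in $V\setminus\{a\}$ of size less than $n$ cover at most a quarter of that set. With probability at least $3/4$, the class of $b$ is therefore $Y\cup\{b\}$, with $Y\subseteq Z$ and $|Y|\ge n-1$. Condition on such a $b$ and on $S^*\setminus Y$.

We claim that a test given $S$ has the same answer for all values of $S^*\cap Y$ other than $S\cap Y$. If its experiment $I$ contains $Y\cup\{b\}$, the experimental graph does not depend on $S^*\cap Y$. Otherwise $I$ avoids $Y\cup\{b\}$, and the following cases cover all tests.

- Two non-targets other than the pair $a,b$ are always dependent.
- A target outside $S^*$ is isolated.
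- If $a\notin I$, then $a$ and $b$ are separated exactly when $S\setminus I=S^*\setminus I$.
- A target $s\in S^*$ has $b$ as its only neighbor, and always depends on it. For $w\ne b$, it depends on $w$ given $S$ exactly when $b\in S$ and $b$ depends on $w$ given $S\setminus\{b\}$. This holds because every possible collider is childless.

The claim follows. Lemma 5, with $N=2^{|Y|}$, now gives
$$\frac23\le T2^{2-p}+\frac14+(T+1)2^{1-n}\le\frac14+(T+1)2^{2-n}.$$
Therefore $T+1\ge\frac5{48}2^n\ge\frac1{10}2^n$. ∎

## References

S. Andersson, D. Madigan, and M. Perlman. A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics*, 1997.

M. Chevalley, P. Schwab, and A. Mehrjou. Deriving causal order from single-variable interventions: Guarantees and algorithm. *ICLR*, 2025. arXiv:2405.18314.

F. Eberhardt, C. Glymour, and R. Scheines. On the number of experiments sufficient and in the worst case necessary to identify all causal relations among N variables. *UAI*, 2005.

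M. Franquesa Monés, J. Zhang, and C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.

A. Ghassami, S. Salehkaleybar, N. Kiyavash, and E. Bareinboim. Budgeted experiment design for causal structure learning. *ICML*, 2018.

A. Hauser and P. Bühlmann. Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. *JMLR*, 2012.

H. Hu, Z. Li, and A. Vetta. Randomized experimental design for causal graph discovery. *NIPS*, 2014.

M. Kocaoglu, K. Shanmugam, and E. Bareinboim. Experimental design for learning causal graphs with latent variables. *NIPS*, 2017.

S. Lauritzen. *Graphical Models*. Oxford University Press, 1996.

M. Maathuis, M. Kalisch, and P. Bühlmann. Estimating high-dimensional intervention effects from observational data. *Annals of Statistics*, 2009.

C. McDiarmid. Concentration. In *Probabilistic Methods for Algorithmic Discrete Mathematics*. Springer, 1998.

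C. Meek. Causal inference and causal explanation with background knowledge. *UAI*, 1995.

E. Mokhtarian, S. Akbari, A. Ghassami, and N. Kiyavash. A recursive Markov boundary-based approach to causal structure learning. *KDD Workshop on Causal Discovery*, 2021. arXiv:2010.04992.

J. Mooij, S. Magliacane, and T. Claassen. Joint causal inference from multiple contexts. *JMLR*, 2020.

K. Shiragur, J. Zhang, and C. Uhler. Causal discovery with fewer conditional independence tests. *ICML*, 2024. arXiv:2406.01823.

P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2000.

C. Squires, Y. Wang, and C. Uhler. Permutation-based causal structure learning with unknown intervention targets. *UAI*, 2020.

J. Tian and J. Pearl. Causal discovery from changes. *UAI*, 2001.

T. Verma and J. Pearl. Equivalence and synthesis of causal models. *UAI*, 1990.

J. Zhang, K. Shiragur, and C. Uhler. Membership testing in Markov equivalence classes via independence queries. *AISTATS*, 2024.
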